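\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\begin{document}
\title{The sharp flocking threshold on each rooted digraph of persistent links, for Cucker-Smale models with time delay and communication failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first and second-order alignment models with bounded time delays and communication failures. A Persistence Excitation Condition, whose level may decay like $t^{-\beta}$, is imposed on the arcs of a rooted digraph, while the other links may be switched on and off arbitrarily. The influence function is bounded, not necessarily monotone, and bounded below by a multiple of $(1+r)^{-\eta}$, $\eta>0$. We prove that all Cucker-Smale systems in this class flock if and only if a nonlinear eigenvalue, defined explicitly from $\beta$, $\eta$ and the cuts of the digraph, is at most one. This improves the known conditions based on the depth, and the critical exponent can be irrational. The counterexamples use an oscillating influence function, variable delays and, in general, links outside the digraph. We also give graphs for which such links are not needed.
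\end{abstract}

\section{Introduction}
Alignment models describe how a group reaches a common state through pairwise interactions, and they are used in biology, robotics and the social sciences. Two basic examples are the Hegselmann-Krause model of opinion formation \cite{HK} and the Cucker-Smale model of flocking \cite{CS}. In the first, one asks whether the opinions converge to consensus. In the second, one asks whether the velocities align while the group stays together. For all-to-all interaction and a nonincreasing influence function, this happens for all initial data if that function is not integrable \cite{HL}.

Information usually reaches an agent with some time lag. Consensus and flocking results with no smallness condition on the delay were obtained in \cite{H,RC}.

Links may also fail for some time. Alignment can then be recovered from a Persistence Excitation Condition, which prescribes a minimal amount of interaction in every time window of a given length \cite{BF,ABR,C}.

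When the interaction is not universal, the known conditions depend on the network. For general digraphs they involve the depth of a spanning tree \cite{DQ,DHK} or, without delays and failures, the smaller coalescence diameter \cite{Cotil}. For hierarchical networks without failures, the all-to-all threshold is known to persist \cite{CD,PR,ZXZ}.

Cicolani, Continelli and Pignotti \cite{CCP1} treated the three effects together. On a strongly connected digraph of depth $\gamma$, they proved exponential consensus, and exponential flocking for positive, bounded, continuous influence functions $\tilde\psi$ such that
\begin{equation}\label{old}
\int_0^{\infty}\phi(r)^\gamma\,dr=\infty,\qquad\text{where }\ \phi(r):=\min_{[0,r]}\tilde\psi .
\end{equation}
In \cite{CCP2} they passed to rooted digraphs, replaced $\gamma$ by the maximal distance $\gamma_r$ to a best root, and allowed the excitation to decay like $t^{-\beta}$. They obtained consensus for $\beta\gamma_r\le1$. For $\tilde\psi(r)\ge c(1+r)^{-\eta}$, they obtained flocking if $(\beta+\eta)\gamma_r<1$, with equality allowed when $\beta=0$. To our knowledge, these are the best results available for this model.

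In this paper, we determine the exact condition on $(\beta,\eta)$ for each rooted digraph $\G$. Excitation is required only on the arcs of $\G$, and the other links are free (cf. \cite[Remark 3.2]{CCP2}). We define a number $\sigma(\beta,\eta)$ from the cuts of $\G$ and prove, for $\eta>0$, that flocking is guaranteed in this class if and only if $\sigma(\beta,\eta)\le1$. One has
$$\sigma(\beta,\eta)\le(\beta+\eta)\rho,\qquad \rho\le\gamma_r\le\gamma,$$
where $\rho$ is the coalescence diameter. We also show that $\gamma$ can be replaced by $\rho$ in \eqref{old}, and that $\beta\rho\le1$ is the exact condition for consensus.

For $\beta=0$, the gain can be seen on two examples. On a certain graph with seven vertices, \cite{CCP1} gives flocking for $\eta\le1/3$ and \cite{CCP2} for $\eta\le1/2$, while the exact range is $\eta\le(\sqrt5-1)/2$. On a family of digraphs with $N$ vertices, the range given by \cite{CCP2} is enlarged by a factor of order at least $\log N$.

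The sufficient conditions apply as they stand to the models of \cite{CCP1,CCP2}. The necessity has two restrictions. First, our counterexamples use variable delays and a non-monotone influence function, as those papers allow, so we claim no optimality for monotone ones. Second, they may use links outside $\G$. If these are forbidden, we prove necessity only for a class of symmetric graphs, which contains the edge-transitive ones and the seven-vertex example.

The new idea is to follow the length of each arc instead of the diameter of the flock. An arc can stretch only while the velocities at its ends differ, and this has a cost in velocity diameter that depends on the lengths of the other arcs. The propagation of lower bounds along paths is taken from \cite{CCP1}, which builds on work of Haskovec (cf. \cite{H}). Estimates across cuts appear, for cut-balanced systems, in \cite{HT}. The number $\sigma$ is a Collatz-Wielandt number in the sense of nonlinear Perron-Frobenius theory \cite{LN}, and we use it as in small gain theorems for networks \cite{DRW}.

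The paper is organized as follows. In Section \ref{first} we prove the estimate across cuts and apply it to the first-order model. In Section \ref{second} we prove the flocking theorem and its converse, and we discuss some examples.

\section{The first-order alignment model}\label{first}
Let $x_i(t)\in\R^d$, $i\in\V:=\{1,\dots,N\}$, be the opinions of $N\ge2$ agents. They evolve according to
\begin{equation}\label{hk}
\dot x_i(t)=\frac1{N-1}\sum_{j\ne i}\alpha_{ij}(t)\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big)
\end{equation}
for a.e. $t>0$, with continuous initial data on $[-\tau,0]$. Throughout the paper, the delays $\tau_{ij}:[0,\infty)\to[0,\tau]$ are continuous and the weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable.

Let $\G=(\V,\E)$ be a digraph without loops. An arc $(i,j)$ means that $i$ persistently receives information from $j$, in the following sense.
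\begin{itemize}
\item[\bf(PE)] There are $T,\tilde\alpha>0$ and $\beta\ge0$ such that
$$\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha(1+t)^{-\beta},\qquad t\ge0,\quad (i,j)\in\E.$$
\end{itemize}
The weights are \emph{confined} to $\G$ if $\alpha_{ij}\equiv0$ for $(i,j)\notin\E$. This is the case in \cite{CCP1}, but we do not assume it.

We always suppose that $\G$ is \emph{rooted}: some vertex, called a root, can be reached from every vertex by following arcs. For $w\in[0,\infty)^\E$, let $\dist_w(i,j)\in[0,\infty]$ be the length of a shortest directed path from $i$ to $j$, the arc $e$ having length $w_e$. With $\one=(1,\dots,1)$, set
$$\gamma:=\max_{i,j}\dist_\one(i,j),\qquad\gamma_r:=\min_j\max_i\dist_\one(i,j).$$
Inequalities between vectors are meant componentwise.

\begin{defn}
A \emph{cut} is a nonempty proper subset $A$ of $\V$. It \emph{separates} an arc if it contains exactly one of its ends. We define
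$$\dep_w(A):=\max_{i\in A}\min_{j\notin A}\dist_w(i,j),\qquad H_A(w):=\min\{\dep_w(A),\dep_w(A^c)\},$$
\begin{equation}\label{W}
W_e(w):=\max\{H_A(w):A\text{ separates }e\},\qquad\rho:=\max_AH_A(\one).
\end{equation}
If $\G$ is symmetric, a cut is \emph{connected} when $A$ and $A^c$ both induce connected subgraphs.
\end{defn}

\begin{oss}\label{basic}
One side of each cut misses a given root. Hence $H_A$ is finite and $\rho\le\gamma_r$. Also, every cut separates some arc, so $\max_eW_e=\max_AH_A$. The map $W=(W_e)_{e\in\E}$ is nondecreasing, continuous and positively homogeneous, and
\begin{equation}\label{lip}
\min_{e'}w_{e'}\le W_e(w),\qquad W_e(w+c\one)\le W_e(w)+Nc\quad(c\ge0).
\end{equation}
The number $\rho$ is the least $k$ such that any two vertices reach a common vertex in at most $k$ steps each. It is thus the coalescence diameter of \cite{Cotil}.

If $\G$ is symmetric, then $\rho=\lceil\gamma/2\rceil$ and this value is attained by a connected cut. Indeed, a shortest path between the deepest vertices of $A$ and $A^c$ shows that $2H_A(\one)\le\gamma+1$. Conversely, if $\dist_\one(p,q)=\gamma$, the cut $A=\{i:\dist_\one(p,i)\le\dist_\one(q,i)\}$ is connected and $H_A(\one)\ge\gamma/2$.
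\end{oss}

\begin{defn}
A solution of \eqref{hk} converges to \emph{consensus} if $d(t):=\max_{i,j}|x_i(t)-x_j(t)|\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{cons}
Let $\G$ be rooted, let $\psi$ be positive, bounded and continuous, and assume {\bf(PE)}. For every solution of \eqref{hk} there are $C,\mu>0$ such that
\begin{equation}\label{rate}
d(t)\le C\exp\Big(-\mu\int_0^t(1+s)^{-\beta\rho}\,ds\Big),\qquad t\ge0.
\end{equation}
In particular, every solution converges to consensus if $\beta\rho\le1$.
\end{thm}
The converse is proved in Corollary \ref{conscor}.

\subsection{Preliminary lemmas}
Along a given solution, both the opinions and the velocities of Section \ref{second} solve a linear system
\begin{equation}\label{lin}
\dot y_i(t)=\sum_{j\ne i}\omega_{ij}(t)\big(y_j(t-\tau_{ij}(t))-y_i(t)\big),\qquad\omega_{ij}\ge0,\quad\sum_{j\ne i}\omega_{ij}\le K,
\end{equation}
where $K$ is the supremum of the influence function. For a scalar solution, let $m(t)$ and $M(t)$ be the minimum and the maximum of $y_i(s)$ over $i\in\V$ and $s\in[t-\tau,t]$. For an $\R^d$-valued solution, let $D(t)$ be the sum of $M(t)-m(t)$ over the $d$ coordinates. The first lemma is standard.

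\begin{lem}\label{max}
The function $m$ is nondecreasing, and $M$ and $D$ are nonincreasing.
\end{lem}
\begin{proof}
Fix $t$ and let $g(s):=\max_i\max_{[t-\tau,s]}(y_i-M(t))_+$. For a.e. $s>t$ with $y_i(s)>M(t)$ we have $\dot y_i(s)\le Kg(s)$. So $g(s)\le K\int_t^sg$, and $g\equiv0$ by Gronwall's inequality. The same argument applies to $-y$.
\end{proof}

Set $\ell:=N(T+\tau)$. Given $t\ge0$, $\delta\in(0,1]$ and $w\in[0,\infty)^\E$, we consider the condition
\begin{equation}\label{loc}
\int_s^{s+T}\omega_{ij}\ge\delta e^{-w_{ij}}\qquad\text{for }(i,j)\in\E\text{ and }[s,s+T]\subset[t,t+\ell],
\end{equation}
and we put $\Gamma:=\frac12(\delta e^{-K\ell})^N$.

\begin{lem}\label{prop}
Assume \eqref{loc}, and let $y$ be a scalar solution with $m(t)\ge0$. Then
$$y_i(s)\ge2\Gamma e^{-\dist_w(i,j)}y_j(t),\qquad i,j\in\V,\quad s\in[t+\ell-\tau,t+\ell].$$
\end{lem}
\begin{proof}
Let $h:=T+\tau$, $J_n:=[t+nh,t+(n+1)h]$ and $\mu_i(n):=\min_{J_n}y_i$, for $0\le n<N$. By Lemma \ref{max}, $y$ stays nonnegative, so
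$$\dot y_i(s)\ge-Ky_i(s)+\omega_{ij}(s)y_j(s-\tau_{ij}(s)),\qquad j\ne i.$$
Dropping the last term gives $\mu_i(n)\ge e^{-K\ell}y_i(t)$. For $n\ge1$ and $s\in[t+nh-T,t+nh]$, the delayed time lies in $J_{n-1}$. Keeping the last term on this interval, we get
$$\mu_i(n)\ge\delta e^{-K\ell}e^{-w_{ij}}\mu_j(n-1),\qquad(i,j)\in\E.$$
Starting from $n=N-1$, apply the second bound along a shortest path with at most $N-1$ arcs, and the first bound at its endpoint.
\end{proof}

\subsection{Consensus estimate}
The next proposition is the main tool of the paper. Its first inequality bounds the disagreement along one arc by the decrease of $D$.

\begin{prop}\label{cut}
Under \eqref{loc}, every $\R^d$-valued solution of \eqref{lin} satisfies
\begin{align}
\Gamma e^{-W_{ij}(w)}|y_i(t)-y_j(t)|&\le D(t)-D(t+\ell),\qquad(i,j)\in\E,\label{cut1}\\
D(t+\ell)&\le\big(1-\Gamma\exp(-\max_eW_e(w))\big)D(t).\label{cut2}
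\end{align}
\end{prop}
\begin{proof}
By summing over the coordinates, we may assume $d=1$. Take $\Delta>0$ and $\vartheta$ with $m(t)+\Delta\le\vartheta\le M(t)-\Delta$, and set $A:=\{k:y_k(t)\le\vartheta\}$.

Suppose that $A$ is a cut. From every vertex, some $l\notin A$ is at distance at most $\dep_w(A)$, and $y_l(t)-m(t)\ge\Delta$. Lemma \ref{prop}, applied to $y-m(t)$, gives
$$m(t+\ell)-m(t)\ge2\Gamma\Delta e^{-\dep_w(A)}.$$
Applied to $M(t)-y$, it gives $M(t)-M(t+\ell)\ge2\Gamma\Delta e^{-\dep_w(A^c)}$. Hence
\begin{equation}\label{cut3}
D(t)-D(t+\ell)\ge2\Gamma\Delta e^{-H_A(w)}.
\end{equation}
If $A=\emptyset$ or $A=\V$, Lemma \ref{prop} with $i=j$ gives \eqref{cut3} with $0$ in place of $H_A(w)$.

For \eqref{cut1}, we may assume $y_i(t)\ne y_j(t)$. Take $\vartheta=(y_i(t)+y_j(t))/2$ and $\Delta=|y_i(t)-y_j(t)|/2$, so that $A$ separates $(i,j)$. For \eqref{cut2}, we may assume $D(t)>0$, and we take $\vartheta=(m(t)+M(t))/2$ and $\Delta=D(t)/2$.
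\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
The opinions are bounded by Lemma \ref{max}, so $\psi\ge\psi_0>0$ along the solution. Thus \eqref{loc} holds with $w=\beta\log(1+t)\one$ and with $\delta$ independent of $t$. By \eqref{cut2},
$$D(t+\ell)\le\big(1-\Gamma(1+t)^{-\beta\rho}\big)D(t).$$
Iterating over $t=0,\ell,2\ell,\dots$ and using $d(t)\le D(t)$, we obtain \eqref{rate} with $\mu=\Gamma/\ell$ and $C=e^\Gamma D(0)$.
\end{proof}

\section{The second-order alignment model}\label{second}
Let now $x_i(t),v_i(t)\in\R^d$ be positions and velocities. We consider
\begin{equation}\label{cs}
\begin{cases}
\dot x_i(t)=v_i(t),\\[1mm]
\displaystyle\dot v_i(t)=\frac1{N-1}\sum_{j\ne i}\alpha_{ij}(t)\,\tilde\psi\big(|x_i(t)-x_j(t-\tau_{ij}(t))|\big)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),
\end{cases}
\end{equation}
with continuous initial data on $[-\tau,0]$. The function $\tilde\psi$ is positive, bounded and continuous, and $\phi$ is as in \eqref{old}. We are mainly interested in the lower bound
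\begin{equation}\label{tail}
\tilde\psi(r)\ge c(1+r)^{-\eta}\quad\text{for all }r\ge0\text{ and some }c>0.
\end{equation}

\begin{defn}
Let $d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$. A solution exhibits \emph{asymptotic flocking} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{defn}
For $\beta,\eta\ge0$, we set
$$\sigma(\beta,\eta):=\sup\big\{\lambda\ge0:\ W(\beta\one+\eta a)\ge\lambda a\ \text{ for some }a\in[0,1]^\E\text{ with }\max_ea_e=1\big\}.$$
If $\G$ is symmetric, we define $\sigma^c(\beta,\eta)\le\sigma(\beta,\eta)$ in the same way, but with $a\in(0,1]^\E$ and with only connected cuts in \eqref{W}.
\end{defn}
In a symmetric graph, every edge is separated by a connected cut, obtained by deleting the edge from a spanning tree that contains it. So $\sigma^c$ is well defined.

The definition has the following meaning. An arc of length $t^{a_e}$ has guaranteed strength $t^{-w_e}$, where $w=\beta\one+\eta a$. With these strengths, the velocities at the ends of $e$ can stay apart for a time $t^{W_e(w)}$. The flock can disperse if these times exceed the lengths that produced them. Our main results make this precise.

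\begin{thm}\label{flock}
Let $\G$ be rooted, let $\tilde\psi$ be positive, bounded and continuous, and assume {\bf(PE)}. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] \eqref{tail} holds with $\eta>0$, and $\sigma(\beta,\eta)\le1$;
\item[(b)] $\beta=0$ and $\int_0^\infty\phi(r)^\rho\,dr=\infty$.
\end{itemize}
Then $\beta\rho<1$, and for every solution of \eqref{cs} there are $d^*,C,\mu>0$ such that
$$\sup_{t\ge-\tau}d_X(t)\le d^*,\qquad d_V(t)\le C\exp(-\mu t^{1-\beta\rho}),\quad t\ge0.$$
\end{thm}

\begin{thm}\label{sharp}
Let $\G$ be rooted, let $\beta,\eta\ge0$ and $T,\tau>0$, and suppose that $\sigma(\beta,\eta)>1$. Then there are a bounded continuous $\tilde\psi$ satisfying \eqref{tail}, continuous delays bounded by $\tau$, weights satisfying {\bf(PE)} for some $\tilde\alpha>0$, and a solution of \eqref{cs} in dimension one such that $d_V(t)\not\to0$. If $\G$ is symmetric and $\sigma^c(\beta,\eta)>1$, the weights can be chosen confined to $\G$.
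\end{thm}

\begin{oss}
Testing with $a=\one$ for the lower bound, and looking at an arc with $a_e=1$ for the upper bound, we find
\begin{equation}\label{bounds}
\beta+\eta\le\sigma(\beta,\eta)\le(\beta+\eta)\rho.
\end{equation}
Since $\rho\le\gamma_r\le\gamma$, Theorem \ref{flock} covers the flocking conditions of \cite{CCP1,CCP2} recalled in the Introduction. By homogeneity, the exact range for $\beta=0$ is $\eta\le1/\sigma(0,1)$, and the alignment is exponential up to and including the endpoint.
\end{oss}

\subsection{Preliminary lemmas}
Fix a solution of \eqref{cs} and assume {\bf(PE)}. In this subsection and the next, constants may depend on the solution but not on time. Let $D$ be the function associated with the velocities, and let $D_\infty$ be its limit. For $e=(i,j)\in\E$, set
$$R_e(t):=1+\max_{0\le s\le t}|x_i(s)-x_j(s)|.$$
Since $\G$ is rooted, $d_X$ is bounded if and only if all the $R_e$ are.

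\begin{lem}\label{pos}
There is $C_1$ such that, for $e=(i,j)\in\E$ and $t\ge0$,
$$R_e(t)\le C_1(1+t),\qquad|x_i(s)-x_j(s-\tau_{ij}(s))|\le R_e(t)+C_1\quad\text{for }s\in[t,t+\ell].$$
\end{lem}
\begin{proof}
By Lemma \ref{max}, the speeds are bounded by some $C_V$, which gives the first bound. For the second, note that $|x_i(s)-x_j(s)|\le R_e(t)+2\ell C_V$, while $|x_j(s)-x_j(s-\tau_{ij}(s))|$ is at most $\tau C_V$ plus the diameter of $x_j([-\tau,0])$.
\end{proof}

\begin{lem}\label{gain}
Assume \eqref{tail}, and define
$$w_e(t):=\beta\log(1+t)+\eta\log R_e(t),\qquad F_e(t):=\exp W_e(w(t)),\qquad F:=\max_eF_e.$$
There are $C_2,\Gamma>0$ such that, for $0\le s\le t$ and $e\in\E$,
\begin{align}
R_e(t)&\le R_e(s)+C_2F_e(t)\,(D(s)-D_\infty),\label{g1}\\
D(t+\ell)&\le(1-\Gamma/F(t))\,D(t).\label{g2}
\end{align}
\end{lem}
\begin{proof}
By {\bf(PE)}, \eqref{tail} and Lemma \ref{pos}, condition \eqref{loc} holds with $w=w(t)$ and with $\delta$ independent of $t$. So \eqref{g2} is \eqref{cut2}. To get \eqref{g1}, integrate \eqref{cut1} over $[s,t]$, using that $F_e$ is nondecreasing and that
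$$\int_s^t\big(D(r)-D(r+\ell)\big)\,dr=\int_s^{s+\ell}D-\int_t^{t+\ell}D\le\ell\,(D(s)-D_\infty).\qedhere$$
\end{proof}

\subsection{The flocking estimate}
\begin{proof}[Proof of Theorem \ref{flock}]
Assume first (a), and write $L(t):=\log(1+t)$.

\smallskip\noindent{\bf Step 1.} We claim that $F(t)\le C(1+t)$.

Let $\mathcal B$ be the set of arcs for which $R_e$ is unbounded. For $e\in\mathcal B$, \eqref{g1} shows that $F_e\to\infty$ and that $\limsup_{t\to\infty}R_e/F_e\le C_2(D(s)-D_\infty)$ for every $s$. Hence
\begin{equation}\label{ratio}
F_e(t)/R_e(t)\to\infty,\qquad e\in\mathcal B.
\end{equation}
If the claim fails, there are an arc $e_*$ and times $t_n\to\infty$ with $F_{e_*}(t_n)/(1+t_n)\to\infty$. Define $a^n\in[0,1]^\E$ by
$$a^n_{e_*}:=1,\qquad a^n_e:=\min\Big\{1,\frac{\log R_e(t_n)}{L(t_n)}\Big\}\quad\text{for }e\in\mathcal B\setminus\{e_*\},$$
and $a^n_e:=0$ on the other arcs. By Lemma \ref{pos}, $w(t_n)\le L(t_n)(\beta\one+\eta a^n)+C\one$. So \eqref{lip} gives
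$$L(t_n)\big(W_e(\beta\one+\eta a^n)-a^n_e\big)\ge\log F_e(t_n)-a^n_eL(t_n)-NC.$$
By \eqref{ratio} and the choice of $t_n$, the right-hand side tends to $+\infty$ for each $e\in\mathcal B\cup\{e_*\}$. For large $n$ we thus have $W_e(\beta\one+\eta a^n)>a^n_e$ whenever $a^n_e>0$. This means $\sigma(\beta,\eta)>1$, a contradiction.

\smallskip\noindent{\bf Step 2.} We claim that $R_e\le CF_e^{1-\theta}$ for some $\theta\in(0,1)$ and all $e$.

Step 1 and \eqref{g2} give $D(t)\le C(1+t)^{-2\theta}$ for some $\theta\in(0,1)$. If $2^n\le t$ and $t'=\min\{2^{n+1},t\}$, Step 1 also gives $F_e(t')\le C2^{n\theta}F_e(t)^{1-\theta}$. Applying \eqref{g1} on the intervals $[2^n,t']$ and summing, we get
$$R_e(t)\le R_e(1)+CF_e(t)^{1-\theta}\sum_{n\ge0}2^{-n\theta}.$$
Since $F_e\ge1$, the claim follows.

\smallskip\noindent{\bf Step 3.} We claim that $\limsup_{t\to\infty}\log F(t)/L(t)<1$.

Otherwise, by Step 1, there are $t_n\to\infty$ such that $\log F_e(t_n)/L(t_n)\to b_e\in[0,1]$ for every $e$, with $\max_eb_e=1$. Inserting Step 2 in the definition of $F_e$ and passing to the limit, we obtain
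$$b\le W\big(\beta\one+(1-\theta)\eta b\big).$$
There is $\lambda>1$ such that $\beta\one+\eta b\ge\lambda(\beta\one+(1-\theta)\eta b)$. For $\beta=0$, take $\lambda=1/(1-\theta)$. For $\beta>0$, use that $\eta>0$ and that $b\ge\beta\one$ by \eqref{lip}. Therefore $W(\beta\one+\eta b)\ge\lambda b$, which again contradicts (a).

\smallskip
By Step 3 and \eqref{g2}, $D(t)\le C\exp(-ct^{\epsilon})$ for some $c,\epsilon>0$. So $d_V\le D$ is integrable and $d_X$ is bounded. Since $F(t)\ge(1+t)^{\beta\rho}$, Step 3 also gives $\beta\rho<1$.

Assume now (b), and let $R:=\max_eR_e$. By Lemma \ref{pos}, \eqref{loc} holds with $w=\log\big(K/\phi(R(t)+C_1)\big)\one$ and a fixed $\delta$. Then \eqref{cut1} gives
$$\phi(R(t)+C_1)^\rho\,\dot R(t)\le C\big(D(t)-D(t+\ell)\big)\quad\text{for a.e. }t.$$
The right-hand side is integrable on $[0,\infty)$ and $\phi^\rho$ is not, so $R$ is bounded.

In both cases, $\tilde\psi$ is now bounded below by a positive constant on the arcs of $\G$, along the solution. The proof of Theorem \ref{cons}, applied to the velocities, gives the decay of $d_V$.
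\end{proof}

\subsection{Optimality of the threshold}
We need three lemmas. The first one removes the zero entries of $a$.

\begin{lem}\label{positive}
If $\sigma(\beta,\eta)>1$, there is $a\in(0,1]^\E$ with $\max_ea_e=1$ and $W_e(\beta\one+\eta a)>a_e$ for all $e$.
\end{lem}
\begin{proof}
If $\eta>1$, take $a=\one$. Otherwise, choose $a\in[0,1]^\E$ with maximum one such that $W_e(w)>a_e$ whenever $a_e>0$, where $w=\beta\one+\eta a$. It suffices to show that all the $W_e(w)$ are positive, because the zero entries of $a$ can then be slightly increased. For $\beta>0$ this follows from \eqref{lip}. So let $\beta=0$ and $0<\eta\le1$.

Call a \emph{class} a minimal nonempty set of vertices that no arc with $w_e=0$ leaves. Distinct classes are disjoint, and from every vertex all the vertices of some class are at distance zero. Moreover, $\dep_w(A)>0$ if and only if $A$ contains a class. Since some $H_A(w)$ is positive, there are at least two classes.

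Suppose that there are exactly two, $Z$ and $Z'$. One of them, say $Z$, misses a given root, so some arc $e=(i,j)$ leaves $Z$, and $a_e>0$. Take a cut $A$ separating $e$ with $H_A(w)>a_e$. After passing to the complement if necessary, $Z\subset A$, $Z'\subset A^c$ and $j\notin A$. From each vertex of $A$, either $i$ or $Z'$ is at distance zero. Hence $\dep_w(A)\le w_e\le a_e$, a contradiction.

So there are at least three classes. Given an arc $(i,j)$, choose distinct classes $Z,Z'$ not containing $i$, with $j\notin Z$. The cut $A=Z\cup\{i\}$ separates $(i,j)$ and has $H_A(w)>0$.
\end{proof}

The second lemma reduces the construction to discrete time.

\begin{lem}\label{embed}
Let $P(n)$, $n\ge0$, be stochastic matrices with $P_{ii}(n)\ge1/4$. Let $u(0)\in[0,1]^N$, $u(n+1)=P(n)u(n)$ and $X(n):=\sum_{m<n}u(m)$. Suppose that, for some $c>0$,
\begin{equation}\label{disc}
P_{ij}(n)\ge c\,(1+n)^{-\beta}\big(1+|X_i(n)-X_j(n)|\big)^{-\eta},\qquad(i,j)\in\E,\quad n\ge0.
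\end{equation}
Take $d=1$, $T=\tau=1$ and $\tilde\psi(r):=(1+|r|)^{-\eta}+16N\sin^2(\pi r)$. Then there are delays, weights satisfying {\bf(PE)}, and a solution of \eqref{cs} with $v_i(n)=3+u_i(n)$ for all $i,n$. If $P_{ij}\equiv0$, then $\alpha_{ij}\equiv0$.
\end{lem}
\begin{proof}
Let $v_i$ be continuous, constant on $[-1,0]$, equal to $3+u_i(n)$ on $[n,n+\frac34]$, and affine on $I_n:=[n+\frac34,n+1]$. Put $x_i(t):=\int_0^tv_i$. For $t=n+\frac34+\frac s4\in I_n$, a direct computation gives
$$\dot v_i(t)=\sum_{j\ne i}\omega_{ij}(t)\big(v_j(n)-v_i(t)\big),\qquad\omega_{ij}(t):=\frac{4P_{ij}(n)}{1-s(1-P_{ii}(n))},$$
and $4P_{ij}(n)\le\omega_{ij}(t)\le16P_{ij}(n)$.

Fix $i\ne j$ and $n$. The function $x_j$ maps $[n,n+\frac34]$ homeomorphically onto an interval of length at least $9/4$, while $x_i$ varies by at most $1$ on $I_n$. Hence, for every $r$ in a suitable closed interval $J$ of length one, there is a continuous $\tau_{ij}:I_n\to[0,1]$ with
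$$x_i(t)-x_j(t-\tau_{ij}(t))=r,\qquad t-\tau_{ij}(t)\in[n,n+\tfrac34].$$
In particular $v_j(t-\tau_{ij}(t))=v_j(n)$. The interval $J$ contains an integer $r_0$ and a point where $\sin^2(\pi r)=1$. By continuity, we can choose $r\in J$ with
$$\tilde\psi(r)=\max\{(1+|r_0|)^{-\eta},\,16NP_{ij}(n)\}.$$
Set $\alpha_{ij}:=(N-1)\omega_{ij}/\tilde\psi(r)\in[0,1]$ on $I_n$. Outside the intervals $I_n$, set $\alpha_{ij}:=0$ and extend $\tau_{ij}$ continuously with values in $[0,1]$. Since $\tilde\psi$ is even, $(x,v)$ solves \eqref{cs}.

Finally, $x_i(n)=3n+X_i(n)+(u_i(n)-u_i(0))/8$, so $|r_0-(X_i(n)-X_j(n))|\le5$. For $(i,j)\in\E$, \eqref{disc} then gives
$$\alpha_{ij}\ge\min\{4P_{ij}(n)(1+|r_0|)^\eta,\,1/8\}\ge c'(1+n)^{-\beta}\quad\text{on }I_n.$$
Every time window of length one meets $\bigcup_nI_n$ in measure $1/4$, so {\bf(PE)} holds.
\end{proof}

We now describe the matrices. Fix $w\in(0,\infty)^\E$. A \emph{forest with leaders} $(p,q)$, $p\ne q$, is a map $f:\V\to\V$ that fixes $p$ and $q$ and whose iterates send every vertex $i$ to $p$ or $q$. Let $h_i$ be the least number of iterations needed, and let $\zeta$ be the indicator of the vertices sent to $q$. For $s\ge1$, define $P=P_{f,s}$ by
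\begin{equation}\label{P}
(Pu)_i:=u_i+\frac12(u_{f(i)}-u_i)+\frac1{8N^2}\sum_{j:(i,j)\in\E}s^{-w_{ij}}(u_j-u_i).
\end{equation}
This matrix is stochastic and $P_{ii}\ge1/4$. Put $\theta:=1-\frac1{4N}$ and $\varepsilon:=s^{-\min_ew_e}$. For vectors vanishing at $p$ and $q$, put $\|y\|:=\max_{i\ne p,q}|y_i|/h_i$, which is zero if $N=2$.

\begin{lem}\label{forest}
Let $u(0)\in[0,1]^N$, $u(n+1)=Pu(n)$ and $\lambda(n):=\max_{o\in\{p,q\}}|u_o(n+1)-u_o(n)|$.
\begin{itemize}
\item[(i)] There is a unique $z=z(s)\in[0,1]^N$ with $z_p=0$, $z_q=1$ and $z_i=(Pz)_i$ for $i\ne p,q$. It satisfies $\|z-\zeta\|\le4N\varepsilon$. Each difference $z_i-z_j$ either vanishes for all $s$ or is asymptotic to a nonzero multiple of a power of $s$, as $s\to\infty$.
\item[(ii)] We have $\lambda(n)\le\varepsilon$, and $\xi:=u-u_p\one-(u_q-u_p)z$ satisfies $\|\xi(0)\|\le1$ and $\|\xi(n+1)\|\le\theta\|\xi(n)\|+\lambda(n)$.
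\item[(iii)] Let $H>0$. Suppose that, for each leader $o$, the function $g:=(H-\dist_w(o,\cdot))_+$ vanishes at the other leader and satisfies $g\circ f\ge g$. Then $\lambda(n)\le s^{-H}$ for $n\ge4NH\log s$.
\end{itemize}
\end{lem}
\begin{proof}
For $i\ne p,q$ and any vector $y$,
\begin{equation}\label{row}
|(Py)_i|\le\frac12|y_i|+\frac12|y_{f(i)}|+\frac1{8N^2}\sum_{j:(i,j)\in\E}s^{-w_{ij}}|y_j|.
\end{equation}
If $y_p=y_q=0$, the right-hand side is at most $(h_i-\frac38)\|y\|\le\theta h_i\|y\|$.

(i) Applying $P$ while keeping the values $0$ and $1$ at $p$ and $q$ is therefore a $\theta$-contraction, and it preserves $[0,1]^N$. This gives $z$. The bound on $z-\zeta$ follows from $|(P\zeta)_i-\zeta_i|\le\varepsilon$. By Cramer's rule, $z_i-z_j$ is a quotient of finite linear combinations of real powers of $s$, which proves the last assertion.

(ii) The bounds on $\lambda(n)$ and $\xi(0)$ are immediate. For $i\ne p,q$,
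$$\xi_i(n+1)=(P\xi(n))_i-(1-z_i)\big(u_p(n+1)-u_p(n)\big)-z_i\big(u_q(n+1)-u_q(n)\big),$$
and the recursive bound follows.

(iii) By symmetry, take $o=p$. Let $y:=u-u_p\one$, and let $Y(n)$ be the least number $Y\ge1$ such that $|y_i(n)|\le Yh_is^{-g(i)}$ whenever $g(i)>0$. Then $Y(0)\le s^H$, and $|y_j|\le NYs^{-g(j)}$ for all $j$. Since $w_{ij}+g(j)\ge g(i)$, the last term of \eqref{row} is at most $\frac18Ys^{-g(i)}$. The same bound at $p$ gives
$$|u_p(n+1)-u_p(n)|\le\tfrac18Y(n)s^{-H}.$$
For $i\ne p$ with $g(i)>0$, we use $g(i)\le g(f(i))\le H$ to obtain
$$|y_i(n+1)|\le\Big(\frac{h_i}2+\frac{h_i-1}2+\frac18+\frac18\Big)Y(n)s^{-g(i)}\le\theta Y(n)h_is^{-g(i)}.$$
So $Y(n+1)\le\max\{1,\theta Y(n)\}$, and $Y(n)=1$ for $n\ge4NH\log s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Rescaling time multiplies $\tilde\psi$ by a constant, and {\bf(PE)} is preserved when $T$ increases. So it suffices to treat $T=\tau=1$.

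We prove the two assertions together. Let $\mathcal H$ be the complete graph on $\V$ for the first one, and let $\mathcal H=\G$ for the second. We use only forests in which each $i$ with $f(i)\ne i$ is adjacent to $f(i)$ in $\mathcal H$.

By Lemma \ref{positive}, or by the definition of $\sigma^c$, there are $a\in(0,1]^\E$ with maximum one and cuts $A_e$ separating $e$ such that
$$H_e:=H_{A_e}(w)>a_e,\qquad w:=\beta\one+\eta a\in(0,\infty)^\E.$$
In the second case the cuts are connected. Let $p_e\in A_e$ and $q_e\in A_e^c$ attain the depths of the two sides.

\smallskip\noindent{\bf Step 1: the forests.} For each $e$ there is a forest $f_e$ with leaders $(p_e,q_e)$, whose two trees span $A_e$ and $A_e^c$, and which satisfies the hypothesis of Lemma \ref{forest}(iii) with $H=H_e$. In the first case, send all of $A_e$ to $p_e$ and all of $A_e^c$ to $q_e$. In the second case, take a tree of shortest paths from $p_e$ on the set $\{i:\dist_w(p_e,i)<H_e\}\subset A_e$, extend it to a spanning tree of $A_e$, and send each vertex to its parent. Do the same in $A_e^c$.

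A \emph{move} changes an ordered pair of distinct vertices by shifting one entry along an edge of $\mathcal H$, keeping the entries distinct. Moves are reversible. Fix a spanning tree of $\mathcal H$, a leaf $o$ and its neighbour $o'$. Any pair can be moved to $(o,o')$ or $(o',o)$: first bring to $o$ an entry nearest to it in the tree, then bring the other to $o'$. Thus, after replacing some $A_e$ by their complements, there is a closed sequence of moves that visits all the pairs $(p_e,q_e)$.

To a move from $(p,q)$ to $(p',q)$ we associate a forest with leaders $(p,q)$ and $f(p')=p$. It exists because $\mathcal H$ is connected. Moves of the second entry are treated in the same way.

\smallskip\noindent{\bf Step 2: the schedule.} Choose $\nu$ such that $\nu a_e\ge3$ and $\nu w_e\ge3$ for all $e$. Let $\kappa_e>0$ be constants, to be fixed in Step 4 independently of $k_0$. Discrete time is divided into rounds $k=k_0,k_0+1,\dots$. In round $k$ we use \eqref{P} with $s=k^\nu$, so that $\varepsilon\le k^{-3}$, and we run once through the closed sequence of moves as follows.
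\begin{itemize}
\item For each move, we apply its forest for $k$ steps (a \emph{short phase}) and then pass to the new leaders.
\item For each $e$, at one visit to $(p_e,q_e)$, we apply $f_e$ for $\lceil\kappa_ek^{\nu a_e-1}\rceil$ steps (a \emph{long phase}).
\end{itemize}
We start from a vector $u(0)\in[0,1]^N$ with values $0$ and $1$ at the initial leaders $p$ and $q$.

\smallskip\noindent{\bf Step 3: the leaders stay apart.} Let $\Delta(n):=u_q(n)-u_p(n)$, where $(p,q)$ are the current leaders. During a short phase, $\Delta$ varies by at most $2k^{-2}$. When the leaders change at its end, $\Delta$ jumps by at most $\theta^k+8Nk^{-3}$, by Lemma \ref{forest}(i) and (ii). Over the long phase of $e$, Lemma \ref{forest}(ii) and (iii) give
\begin{equation}\label{leak}
\sum\lambda(n)=O(k^{-3}\log k)+O\big(k^{-1-\nu(H_e-a_e)}\big).
\end{equation}
These bounds are summable in $k$, and their constants do not depend on $k_0$. For $k_0$ large, we conclude that $\Delta(n)\ge1/2$ for all $n$ and that $\Delta(n)$ has a limit $\Delta_\infty\ge1/2$.

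\smallskip\noindent{\bf Step 4: the arcs become long.} Fix $(i,j)\in\E$, and let $z^e$ be the vector of Lemma \ref{forest}(i) for $f_e$ and $s=k^\nu$. During the long phase of $e$,
$$u_i-u_j=\Delta\,(z^e_i-z^e_j)+\xi_i-\xi_j.$$
By Lemma \ref{forest}(ii) and \eqref{leak}, the sum of $\|\xi(n)\|$ over this phase is $O(1)$. The short phases have total length $O(k)$. Hence the increment of $X_i-X_j$ over round $k$ is
\begin{equation}\label{incr}
\sum_{e\in\E}(\Delta_\infty+o(1))\,\kappa_ek^{\nu a_e-1}(z^e_i-z^e_j)+O(k).
\end{equation}
Each quantity $k^{\nu a_e}(z^e_i-z^e_j)$ is identically zero or asymptotic to $c_ek^{b_e}$ with $c_e\ne0$. Let $b$ be the largest of these exponents. For $e=(i,j)$ we have $|z^e_i-z^e_j|\to1$, because $A_e$ separates $e$. So $b\ge\nu a_{ij}\ge3$.

The sum $\Lambda_{ij}:=\sum_{e:b_e=b}c_e\kappa_e$ is a nonzero linear form in $(\kappa_e)$, with coefficients depending only on the forests, $w$ and $\nu$. We fix $(\kappa_e)$ outside the finitely many hyperplanes $\Lambda_{ij}=0$. Then \eqref{incr} equals $(\Delta_\infty\Lambda_{ij}+o(1))k^{b-1}$, while the variation of $X_i-X_j$ within round $k$ is $O(k^{b-1})$. Summing over the rounds, we find $c>0$ such that
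$$1+|X_i(n)-X_j(n)|\ge ck^{\nu a_{ij}}\quad\text{for all }n\text{ in round }k\text{ and all }k\ge k_0.$$
Here finitely many initial rounds are covered by decreasing $c$. Since some $a_e$ equals one, we may also assume $1+n\ge ck^\nu$.

In round $k$, we have $P_{ij}\ge(8N^2)^{-1}k^{-\nu\beta}k^{-\nu\eta a_{ij}}$, so \eqref{disc} holds. Lemma \ref{embed} yields a solution with $d_V(n)\ge1/2$ for all $n$. If $\mathcal H=\G$, its weights are confined to $\G$.
\end{proof}

\begin{cor}\label{conscor}
If $\G$ is rooted and $\beta\rho>1$, there are a constant $\psi>0$, delays, and weights satisfying {\bf(PE)} for which a solution of \eqref{hk} does not converge to consensus. If $\G$ is symmetric, the weights can be chosen confined to $\G$.
\end{cor}
\begin{proof}
Take $a_e=1$ on one arc separated by a cut with $H_A(\one)=\rho$, and $a_e=1/\rho$ on the others. This gives $\sigma(\beta,0)\ge\beta\rho$ and, by Remark \ref{basic}, $\sigma^c(\beta,0)\ge\beta\rho$ in the symmetric case. Apply Theorem \ref{sharp} with $\eta=0$. The velocities solve \eqref{hk} with $\psi\equiv\|\tilde\psi\|_\infty$ and weights $\alpha_{ij}\tilde\psi/\|\tilde\psi\|_\infty$, where $\tilde\psi$ is evaluated along the solution. These weights satisfy {\bf(PE)} because $\inf\tilde\psi>0$.
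\end{proof}

\subsection{Examples}
We take $\eta>0$ throughout. In the first two examples $\sigma^c=\sigma$, so the threshold is exact also for confined weights.

\begin{ex}
Let $\G$ be symmetric and edge-transitive, for instance a cycle or a hypercube. By Remark \ref{basic} and transitivity, every edge is separated by a connected cut with $H_A(\one)=\rho$. Taking $a=\one$ and using \eqref{bounds}, we get $\sigma^c=\sigma=(\beta+\eta)\rho$. Thus flocking is guaranteed if and only if
$$(\beta+\eta)\lceil\gamma/2\rceil\le1.$$
For cycles and hypercubes $\gamma_r=\gamma$, so the previously known range is roughly doubled.
\end{ex}

\begin{ex}
Let $\G$ be the symmetric cycle $0,1,2,3,-3,-2,-1$ with the two chords $\{1,-2\}$ and $\{-1,2\}$. Here $\gamma=3$ and $\gamma_r=\rho=2$, and the only pairs at distance three are $\{0,3\}$ and $\{0,-3\}$. Put $S:=\beta+\eta$, and let $\lambda_*$ be the positive root of $\lambda^2=(S+\beta)\lambda+\eta S$. We claim that $\sigma^c=\sigma=\lambda_*$.

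Let $W(w)\ge\lambda a$, with $w=\beta\one+\eta a$ and $\max_ea_e=1$, and let $x$ be the largest value of $a$ on the two arcs leaving $0$. If $H_A(w)>S$, the deepest vertex of each side has all its neighbours on its own side. These two vertices are then $0$ and one of $\pm3$. So $A$ separates no arc leaving $0$, and $H_A(w)\le(\beta+\eta x)+S$. It follows that $\lambda x\le S$ and $\lambda\le S+\beta+\eta x$, whence $\lambda\le\lambda_*$.

Conversely, let $x:=S/\lambda_*\le1$. Put $a=x$ on the edges $\{0,1\}$, $\{0,-1\}$, $\{3,-3\}$, in both directions, and $a=1$ on the other six edges. The connected cut $\{-1,0,1,2\}$ and its mirror image separate these six edges, and they have $H_A(w)\ge S+\beta+\eta x=\lambda_*$. The connected cut $\{1,2,3\}$ and its mirror image separate the other three, and they have $H_A(w)\ge S=\lambda_*x$. This proves the claim.

Flocking is therefore guaranteed if and only if
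$$2\beta+\eta+\eta(\beta+\eta)\le1.$$
For $\beta=0$ and confined weights, which is the setting of \cite{CCP1}, the critical exponent is $\eta=(\sqrt5-1)/2$.
\end{ex}

\begin{ex}
Let each $i<N$ have arcs to $i+1$ and to all $j<i$, and let no arc leave $N$. Then $\rho=\gamma_r=N-1$.

Suppose that $W(a)\ge\lambda a$, with $\lambda>1$ and $\max_ea_e=1$. Set $S_0:=1$ and $S_j:=\max\{1,a_{12}+\dots+a_{j,j+1}\}$. If $N\notin A$ and $l$ is the least vertex outside $A$, then $\dep_a(A)\le S_{l-1}$. Hence $\lambda a_{j,j+1}\le S_j$ and $\lambda\le S_{N-1}$. The first inequality gives $S_j\le S_{j-1}+S_j/\lambda$, so $\lambda\le(1-1/\lambda)^{-(N-1)}$. Therefore $(\lambda-1)\log\lambda\le N-1$, and
$$\sigma(0,1)\le(1+o(1))\,N/\log N\quad\text{as }N\to\infty.$$
For $\beta=0$, flocking thus holds for $\eta\le(1-o(1))(\log N)/N$, whereas the conditions based on $\gamma_r$ or $\rho$ require $\eta\le1/(N-1)$.
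\end{ex}

\begin{thebibliography}{99}
\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Consensus and flocking under communication failure, arXiv:2407.10306.
\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker-Smale systems, arXiv:1904.01368.
\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), arXiv:2407.06647.
\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{C} E. Continelli, A note on the Cucker-Smale model with time delay and communication failures, arXiv:2501.17743.
\bibitem{Cotil} A. Cotil, Flocking of the Cucker-Smale and Motsch-Tadmor models on general weighted digraphs via a probabilistic method, arXiv preprint.
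\bibitem{CD} F. Cucker and J.-G. Dong, On the critical exponent for flocks under hierarchical leadership, \emph{Math. Models Methods Appl. Sci.} 19 (2009).
\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007).
\bibitem{DRW} S. Dashkovskiy, B. R\"uffer and F. Wirth, An ISS small gain theorem for general networks, \emph{Math. Control Signals Systems} 19 (2007).
\bibitem{DHK} J.-G. Dong, S.-Y. Ha and D. Kim, Interplay of time-delay and velocity alignment in the Cucker-Smale model on a general digraph, arXiv:1812.00857.
\bibitem{DQ} J.-G. Dong and L. Qiu, Flocking of the Cucker-Smale model on general digraphs, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009).
\bibitem{H} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann-Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021).
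\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002).
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013).
\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron-Frobenius Theory}, Cambridge University Press, 2012.
\bibitem{PR} C. Pignotti and I. Reche Vallejo, Flocking estimates for the Cucker-Smale model with time lag and hierarchical leadership, arXiv:1707.09244.
\bibitem{RC} M. Rodriguez Cartabia, Cucker-Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022).
\bibitem{ZXZ} F. Zeng, X. Xue and Y. Zhu, Critical exponent for Cucker-Smale model under group-hierarchical multi-leadership, \emph{Appl. Math. Lett.} 136 (2023), 108452.
\end{thebibliography}
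\end{document}
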